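# The Exact Global Convergence Threshold of the Nguyen–Lazar–Butler Algorithm on a Centered Quadric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian-free algorithm of Nguyen, Lazar and Butler interpolates, with a coefficient $\alpha$, between the generalized Newton step and the minimum-norm solution of the linearized constraints. Both of its original applications minimize $x^Tx$ subject to $x^TCx=1$ with $C$ indefinite. This paper determines when the unmodified algorithm converges globally on such a problem. Let $1/2<\alpha<1$, let $\underline c$ be the smallest positive eigenvalue of $C$, and let $-\bar\mu$ be its most negative eigenvalue. The algorithm converges from every point outside the nonpositive eigenspace if and only if $(1-\alpha)\bar\mu<(1+\alpha)\underline c$. The limit is then a global minimizer for almost every starting point. Local stability of the minimizer involves the largest eigenvalue in place of $\underline c$, and this weaker condition does not even give convergence almost everywhere: for every such $\alpha$, there are matrices arbitrarily close to $\operatorname{diag}(1,0,0)$ for which the algorithm has an attracting cycle.

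## I. INTRODUCTION

Finding the point of least norm on a centered quadric is the computational core of direct ellipse fitting [2] and of loss-minimizing torque control. These are the two problems on which Nguyen, Lazar and Butler [1] tested their algorithm for minimizing $x^Tx$ subject to $F(x)=0$. The algorithm gives weight $\alpha$ to the generalized Newton update [3] and weight $1-\alpha$ to the minimum-norm solution of the linearized constraint. The analysis in [1] is local, and convergence to a global minimum is left as a question.

The same iteration appears in other fields. For $\alpha=0$ it is the Hasofer–Lind–Rackwitz–Fiessler method of structural reliability [4], for which cycles and chaos have been observed [5]. For $0<\alpha<1$ it is an instance of the first-order SQP method of Bai and Mei [6]. They obtain its local rate, and a stationarity bound for small steps and nearly feasible starting points. They also ask whether the global behavior seen on a spherical constraint holds more generally. Global results for related methods rely on a safeguard that keeps the iterates near the constraint [7], on a line search [8], or on damping the Newton step [9].

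The closest result without a safeguard concerns $\alpha=1/2$. There the vector $g=Cx$ follows the iteration $g\mapsto\frac12(g+Cg/\|g\|^2)$ of Jedra and Shah [10]. They prove global convergence for positive semidefinite $C$, and note that the proof extends when the largest eigenvalue dominates in modulus. In that iteration the coefficient of $Cg$ is always positive. For $\alpha>1/2$ it changes sign, so the iteration is no longer a power method with positive shifts. Yet $\alpha>1/2$ is needed even for local stability when $C$ is strongly indefinite.

This paper asks for which pairs $(C,\alpha)$ with $1/2<\alpha<1$ the algorithm needs no safeguard at all. The answer is that it converges globally exactly when its Jacobian has no eigenvalue $\le-1$ at any KKT point, saddle points included. The condition is explicit, and it does not depend on the dimension, the starting point or the large positive eigenvalues of $C$. The proof constructs a nonsmooth Lyapunov function. It is then shown that the saddle points cannot be ignored, even if convergence is required only almost everywhere.

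Section II fixes the notation and Section III states the problem. Section IV proves the two theorems. Section V applies the first of them to the examples of [1], and Section VI concludes.

## II. NOTATION

The Euclidean norm is $\|\cdot\|$. A prime denotes the value of a quantity after one iteration. Unless stated otherwise, $1/2<\alpha<1$, and

$$\beta=1-\alpha,\qquad \theta=2\alpha-1,\qquad m_*=\frac{1+\alpha}{1-\alpha}.$$

The matrix $C\in\mathbb R^{n\times n}$ is symmetric and has a positive eigenvalue. Its positive eigenvalues are $c_i$, with minimum $\underline c$ and maximum $\bar c$. Its negative eigenvalues are $-\mu_j$, and $\bar\mu=\max_j\mu_j$, or $\bar\mu=0$ if there are none. The corresponding coordinates of $x$ in an orthonormal eigenbasis are $x_i$ and $y_j$. We write

$$r^2=\sum_i x_i^2,\qquad p=\sum_i c_ix_i^2,\qquad \sigma=\sum_i c_i^2x_i^2,\qquad N=\sum_j\mu_jy_j^2 .$$

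A point is *admissible* if $r>0$. For such a point, $\rho=p/r^2\in[\underline c,\bar c]$.

## III. PROBLEM FORMULATION

**Problem III.1.**

$$\min_x\ x^Tx\qquad\text{subject to}\qquad F(x):=x^TCx-1=0 .$$

The KKT points are the eigenvectors with an eigenvalue $c_i>0$ and squared norm $1/c_i$. The global minimizers are those with $c_i=\bar c$.

With $J=2x^TC$ and $T=J^T(JJ^T)^{-1}$, the update of [1] is $x'=\alpha x+\beta TJx-TF(x)$. That is,

$$x'=(\alpha I+tC)x,\qquad t=\frac{1-\theta\,x^TCx}{2\|Cx\|^2}. \tag{1}$$

It satisfies $2x^TCx'=1+x^TCx$. Hence the limit of a convergent orbit is feasible, is fixed by (1), and is a KKT point. The nonpositive eigenspace is invariant and contains no feasible point, so only admissible points can have convergent orbits.

**Problem III.2.** For which $C$ and $\alpha$ does (1) converge from every admissible point?

At a KKT point with eigenvalue $c_i$ we have $t=\beta/c_i$. The Jacobian of (1) there has the eigenvalue $0$ in the direction of $x$. Its other eigenvalues are $\alpha+\beta\gamma/c_i$, where $\gamma$ runs over the remaining eigenvalues of $C$. All of them exceed $-1$, at all KKT points, if and only if

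$$\bar\mu/\underline c<m_* . \tag{2}$$

## IV. CONVERGENCE ANALYSIS

This section first constructs a Lyapunov function under (2), and uses it to solve Problem III.2. It then constructs attracting cycles.

### A. A Lyapunov function

For $0\le m\le m_*$ define

$$a(m)=\frac{m\,(2\beta m^2+2m+\theta)}{D},\qquad D=4\alpha m^2+4\alpha m+1 ,$$

and put $a(m)=a(m_*)$ for $m>m_*$. These weights are explicit S-procedure multipliers for the following inequality.

**Lemma IV.1.** *The function $a$ is nondecreasing and 1-Lipschitz, and $0<a(m)\le m$ for $m>0$. Let $m>0$, $s\in\mathbb R$, $\omega=\alpha+s$ and $v=\alpha-ms$. If $m\le m_*$ or $s\le0$, then*

$$a(m)(v^2-\omega)\le m(1-\omega)(2v-1). \tag{3}$$

*If $m\le m_*$ and $0\le s\le\beta$, then also $v^2\le\omega$.*

*Proof.* On $[0,m_*]$,

$$D^2\frac{da}{dm}=8\alpha\beta m^4+16\alpha\beta m^3+(6+6\alpha-8\alpha^2)m^2+4m+\theta,$$

$$D^2=16\alpha^2m^4+32\alpha^2m^3+(16\alpha^2+8\alpha)m^2+8\alpha m+1 .$$

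Each coefficient of the first polynomial is positive and at most the corresponding coefficient of the second. Since $a(0)=0$, the first claim follows.

Let $m\le m_*$, so that $\nu=\alpha-\beta m$ lies in $[-1,1]$. Put

$$\zeta=\frac{2mv+1}{\sqrt D},\qquad \zeta_1=\frac{m+1}{\sqrt D},\qquad \zeta_2=\frac{2m\nu+1}{\sqrt D}.$$

Substituting $\omega=\alpha+(\alpha-v)/m$ gives

$$v^2-\omega=\frac{D}{4m^2}(\zeta^2-1),\qquad m(1-\omega)(2v-1)=(v-\nu)(2v-1)=\frac{D}{2m^2}(\zeta-\zeta_1)(\zeta-\zeta_2).$$

Clearly $|\zeta_1|\le1$. At $v=\nu$ we have $\omega=1$, so the first identity gives $|\zeta_2|\le1$. Expanding shows that $a(m)=1-\zeta_1\zeta_2$. Thus (3) follows from

$$2(\zeta-\zeta_1)(\zeta-\zeta_2)-(1-\zeta_1\zeta_2)(\zeta^2-1)=\tfrac12(1+\zeta_1)(1+\zeta_2)(\zeta-1)^2+\tfrac12(1-\zeta_1)(1-\zeta_2)(\zeta+1)^2 .$$

Next let $m>m_*$ and $s\le0$, so that $v\ge\alpha$. For fixed $v$, both $\omega=\alpha-(v-\alpha)/m$ and $(v-\nu)(2v-1)$ are nondecreasing in $m$. Hence (3) follows from the case $m=m_*$.

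Finally, $v^2-\omega$ is convex in $s$. For $m\le m_*$ it is nonpositive at $s=0$ and at $s=\beta$. ∎

For an admissible $x$, put $u=r'/r$, $v_j=\alpha-t\mu_j$ and $Q=\min\{p,\,1+N\}$. The definition of $t$ can be written as

$$R:=\theta p+2t\sigma=1+\sum_j\mu_jy_j^2(2v_j-1). \tag{4}$$

**Lemma IV.2.** *Let $x$ be admissible. Then $0<R\le Q'$ and*

$$tR\ge(u-\alpha)(2u-1)r^2 . \tag{5}$$

*Moreover:*

*(i) if $t>0$, then $u>\alpha$ and $\rho\le(u-\alpha)/t\le\rho'$;*

*(ii) if $t\le0$, then $1/2<u\le\alpha$ and $Q'\ge\alpha^2(1+N)$.*

*In particular, $x'$ is admissible.*

*Proof.* The first expression in (4) is positive when $t>0$. The second is at least $1+\theta N$ when $t\le0$. Applying $v^2\ge2v-1$ to the factors $\alpha+tc_i$ and $v_j$ gives $p'\ge R$ and $1+N'\ge R$.

We have $u^2r^2=\alpha^2r^2+2\alpha tp+t^2\sigma$, and the Cauchy–Schwarz inequality gives $u\ge\alpha+t\rho$. Therefore

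$$tR=\big[2(u^2-\alpha^2)-(2\alpha+1)t\rho\big]r^2\ge(u-\alpha)(2u-1)r^2 .$$

For (i), it remains to show $\alpha+t\rho'\ge u$. Let $M$ take the positive value $\alpha+tc_i$ with probability $x_i^2/r^2$. By Jensen's inequality,

$$\alpha+t\rho'=\frac{\mathbb E M^3}{\mathbb E M^2}\ge(\mathbb E M^2)^{1/2}=u .$$

For (ii), the bounds on $u$ are clear if $t=0$ and follow from (5) if $t<0$. Since $v_j\ge\alpha$, we have $1+N'\ge\alpha^2(1+N)$. Since $\theta\le\alpha$ and $t\le0$,

$$p'\ge\alpha^2p+2\alpha t\sigma\ge\frac{\alpha^2}{\theta}R\ge\alpha^2(1+N).\qquad ∎$$

For $\ell,z>0$ define

$$B(x,\ell)=\sum_j a(\mu_j\ell)\,y_j^2,\qquad \Phi_z(x,\ell)=(z-r)\Big(r-\frac{\ell}{z}\Big)-B(x,\ell).$$

For $z>\sqrt\ell$, the set $\Phi_z\ge0$ is an ellipsoid in the variables $(r,y)$, on which the largest value of $r$ is $z$. These ellipsoids play the role of the invariant discs of Newton's method for a complex quadratic [11]. The parameter $1/\ell$ stands for an effective positive eigenvalue, and it has to vary with $x$. Put

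$$\lambda(x)=\frac{r^2}{Q}=\max\Big\{\frac1\rho,\ \frac{r^2}{1+N}\Big\}.$$

The function $z\mapsto\Phi_z(x,\lambda)$ is nonpositive at $\sqrt\lambda$ and increases strictly to infinity on $[\sqrt\lambda,\infty)$. Let $Z(x)$ be its unique zero in that interval. Then $Z$ is continuous on the admissible set, and

$$\lambda/Z\le r\le Z,\qquad B(x,\lambda)\le Z^2 . \tag{6}$$

**Lemma IV.3.** *Assume (2) and let $x$ be admissible. Then $Z(x')\le Z(x)$, and the inequality is strict unless $u=1$.*

*Proof.* Fix $z=Z(x)$ and write $\Phi=\Phi_z$. It suffices to prove that $\lambda'\le z^2$ and $\Phi(x',\lambda')\ge0$, with $\Phi(x',\lambda')>0$ when $u\ne1$.

By Lemma IV.1, at any point and for $\ell_1\le\ell_2$,

$$\Big(1-\frac rz\Big)(\ell_2-\ell_1)\le\Phi(x,\ell_1)-\Phi(x,\ell_2)\le\Big(1-\frac rz+N\Big)(\ell_2-\ell_1). \tag{7}$$

Let $0<\ell\le\lambda$. Then $\Phi(x,\ell)\ge0$ by (6) and (7). Write $B=B(x,\ell)$ and $B'=B(x',\ell)$. Expanding $\Phi(x',\ell)-u\Phi(x,\ell)$ gives

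$$\Phi(x',\ell)\ge(1-u)(ur^2-\ell)+uB-B' . \tag{8}$$

Suppose also that $\ell\le1/\underline c$ or $t\le0$, and put $\omega=\alpha+t/\ell$. Then (3) applies with $m=\mu_j\ell$ and $s=t/\ell$. Multiplying it by $y_j^2$, summing and using (4), we get $B'\le\omega B+(1-\omega)\ell(R-1)$. Hence

$$\Phi(x',\ell)\ge u(1-u)r^2-(\omega-u)(B+\ell)-(1-\omega)\ell R . \tag{9}$$

*Case 1: $t>0$.* Choose $\ell=t/(u-\alpha)$, so that $\omega=u$. By Lemma IV.2(i),

$$1/\rho'\le\ell\le1/\rho\le\min\{\lambda,\,1/\underline c\}.$$

Now (5) and (9) read

$$\ell R\ge(2u-1)r^2,\qquad \Phi(x',\ell)\ge(1-u)(ur^2-\ell R). \tag{10}$$

If $u\ge1$, these give $\Phi(x',\ell)\ge(u-1)^2r^2\ge0$, which forces $r'\le z$ because $\ell\le z^2$. If $u<1$, then $r'\le z$ by (6). There are three possibilities.

(a) *$\lambda'>\ell$.* Since $1/\rho'\le\ell$, we have $\lambda'=u^2r^2/(1+N')\le z^2$. By (7) at $x'$,

$$\Phi(x',\ell)-\Phi(x',\lambda')<(1+N')(\lambda'-\ell)\le u^2r^2-\ell R .$$

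With (10), this gives $\Phi(x',\lambda')>u\big(\ell R-(2u-1)r^2\big)\ge0$.

(b) *$\lambda'\le\ell$ and $u\ge1$.* Then $\lambda'\le z^2$ and $\Phi(x',\lambda')\ge\Phi(x',\ell)\ge(u-1)^2r^2$.

(c) *$\lambda'\le\ell$ and $u<1$.* Again $\lambda'\le z^2$. Here $0<t/\ell<\beta$, so the last claim of Lemma IV.1 gives $B'\le uB$. Put $R_1=\min\{R,1\}$. By (8) and (10),

$$\Phi(x',\ell)\ge(1-u)(ur^2-\ell R_1).$$

Since $1-r'/z\ge1-u$, inequality (7) shows that replacing $\ell$ by $\lambda'$ adds at least $(1-u)R_1(\ell-\lambda')$. Also $R_1\lambda'\le Q'\lambda'=u^2r^2$. Therefore

$$\Phi(x',\lambda')\ge(1-u)(ur^2-R_1\lambda')\ge u(1-u)^2r^2>0 .$$

*Case 2: $t\le0$.* Choose $\ell=\lambda'$. By Lemma IV.2(ii),

$$\ell(1+N)\le u^2r^2/\alpha^2\le r^2 .$$

Thus $\ell\le\lambda\le z^2$, and (9) applies with $\omega\le\alpha$. We also have

$$\ell R\le u^2r^2,\qquad B+\ell\le\ell(1+N)\le u^2r^2/\alpha^2 .$$

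If $\omega\le u$, the middle term of (9) is nonnegative. By (5),

$$(1-\omega)\ell R=\beta\ell R-tR\le\big[\beta u^2+(\alpha-u)(2u-1)\big]r^2<u(1-u)r^2 ,$$

so $\Phi(x',\lambda')>0$.

If $u<\omega\le\alpha$, the two subtracted terms in (9) add up to at most

$$\Big[\frac{\omega-u}{\alpha^2}+1-\omega\Big]u^2r^2\le\Big[\frac{\alpha-u}{\alpha^2}+\beta\Big]u^2r^2 .$$

Consequently

$$\Phi(x',\lambda')\ge ur^2\Big[\Big(1-\frac u\alpha\Big)^2+\frac{\beta^2u}{\alpha}\Big]>0 .\qquad ∎$$

### B. The exact threshold

**Theorem IV.4.** *Let $1/2<\alpha<1$. Iteration (1) is well defined from every admissible point. It converges from every admissible point if and only if*

$$(1-\alpha)\,\bar\mu<(1+\alpha)\,\underline c .$$

*In that case every limit is a KKT point, and for Lebesgue-almost every starting point it is a global minimizer of Problem III.1.*

*Proof.* The first claim follows from Lemma IV.2. The component of $x$ in $\ker C$ is multiplied by $\alpha$ at each step and does not affect $t$. We may therefore assume that $C$ is nonsingular.

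Assume (2), and let the subscript $k$ denote values at the $k$th iterate. By Lemma IV.3, $Z_k$ is nonincreasing. Since $\lambda\ge1/\bar c$, the bounds (6) keep the orbit in the set

$$\frac1{\bar cZ_0}\le r\le Z_0,\qquad \sum_j a(\mu_j/\bar c)\,y_j^2\le Z_0^2 ,$$

which is compact and consists of admissible points. By continuity, $Z(x')=Z(x)$ at each cluster point $x$, and so $u=1$ there. Thus $u_k\to1$.

By Lemma IV.2, for large $k$ we have $t_k>0$ and

$$\rho_k\le(u_k-\alpha)/t_k\le\rho_{k+1}.$$

Hence $\rho_k\to\rho_*\in[\underline c,\bar c]$ and $t_k\to\beta/\rho_*$. The factor that multiplies the component with eigenvalue $\gamma$ tends to $\alpha+\beta\gamma/\rho_*$.

If $\gamma<\rho_*$, this limit lies in $(-1,1)$ by (2), and the component tends to zero. If $\gamma>\rho_*$, the limit exceeds $1$, so by boundedness the component is exactly zero after finitely many steps. As $r_k$ is bounded away from zero, $\rho_*$ is an eigenvalue. The component in its eigenspace eventually keeps its direction. Finally, (4) gives $(\theta+2\beta)p_k=p_k\to1$. Therefore the orbit converges to a KKT point with eigenvalue $\rho_*$.

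If $\rho_*<\bar c$, then either the starting point has no component with eigenvalue $\bar c$, or $\alpha+\bar c\,t_k=0$ for some $k$. Each $\alpha+\bar c\,t_k$ is a rational function of the starting point. It is not identically zero, since it equals $1$ at a global minimizer. These exceptional starting points therefore form a null set.

Conversely, suppose that $\nu=\alpha-\beta\bar\mu/\underline c\le-1$. Restrict (1) to an invariant plane with coordinates $(x,y)$ and eigenvalues $\underline c$ and $-\bar\mu$.

If $\nu=-1$, every point with $\underline c\,x^2+3\bar\mu y^2=1$ has $t=\beta/\underline c$ by (4), and is mapped to $(x,-y)$. This gives admissible orbits of period two.

If $\nu<-1$, a convergent orbit in the plane has $y_k\to0$ and $\alpha-\bar\mu t_k\to\nu$. Hence $y_k=0$ for some $k$. The rational function $\alpha-\bar\mu t_k$ equals $\nu\neq0$ at the KKT points of the plane, so this happens only on a null subset of the plane. ∎

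**Remark IV.5.** The theorem does not extend to $0<\alpha<1/2$. Take $C=\operatorname{diag}(1,-\mu)$ with $0<\mu<\min\{1,(1-2\alpha)/(2\alpha)\}$, so that (2) holds. On the hyperbola $1+x^2=\mu(1-2\alpha-2\alpha\mu)y^2$ we have $\alpha+t=0$. Its admissible points are mapped to inadmissible ones.

### C. Attracting cycles

If $\bar c$ is simple, the global minimizers are already locally attracting when $\bar\mu/\bar c<m_*$. The nonconvergent orbits found above lie in a plane, so one might expect this weaker condition to give convergence almost everywhere. We now show that it does not.

Consider a plane with eigenvalues $\epsilon>0$ and $-1$, and write its points as $(\xi/\sqrt\epsilon,\eta)$ with $\xi>0$. With $d(\xi)=1-\theta\xi^2$, iteration (1) becomes

$$f_\epsilon(\xi,\eta)=\big((\alpha+\epsilon t)\xi,\ (\alpha-t)\eta\big),\qquad t=\frac{d(\xi)+\theta\eta^2}{2(\epsilon\xi^2+\eta^2)} .$$

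On the axis $\eta=0$ it is the map $\xi\mapsto\frac12(\xi+1/\xi)$, whose orbits tend to $P=(1,0)$. The multipliers of $P$ are $0$ and $\nu=\alpha-\beta/\epsilon$.

The map has two useful limits as $\epsilon\to0$. For $\eta\ne0$ it is analytic at $\epsilon=0$, with

$$f_0(\xi,\eta)=\Big(\alpha\xi,\ \tfrac12\big(\eta-d(\xi)/\eta\big)\Big). \tag{11}$$

For $\eta=\epsilon\zeta$, put $S=\epsilon t=\dfrac{d(\xi)+\theta\epsilon^2\zeta^2}{2(\xi^2+\epsilon\zeta^2)}$. Then $f_\epsilon(\xi,\epsilon\zeta)=\big((\alpha+S)\xi,(\alpha\epsilon-S)\zeta\big)$ is also analytic at $\epsilon=0$, where it equals

$$\Big(\tfrac12(\xi+1/\xi),\ -\frac{d(\xi)}{2\xi^2}\,\zeta\Big). \tag{12}$$

We parametrize the unstable manifold of $P$ as $\Gamma_\epsilon(\tau)=(X(\tau),\tau Y(\tau))$, with $X(0)=Y(0)=1$ and $\Gamma_\epsilon(\tau)=f_\epsilon(\Gamma_\epsilon(\tau/\nu))$. This equation reads

$$X(\tau)=(\alpha+S)X(\tau/\nu),\qquad Y(\tau)=\frac{\alpha\epsilon-S}{\alpha\epsilon-\beta}\,Y(\tau/\nu),$$

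where $S$ is evaluated at $\xi=X(\tau/\nu)$ and $\zeta=\tau Y(\tau/\nu)/(\alpha\epsilon-\beta)$. Consider the holomorphic pairs $(X,Y)$ on $|\tau|<1$ that equal $(1,1)$ at $0$ and lie within distance $1$ of $(1,1)$. By the Schwarz lemma and $1/\nu=O(\epsilon)$, the right-hand sides lie within $O(\epsilon)$ of $(1,1)$ and have Lipschitz constant $O(\epsilon)$. For small $\epsilon$, the contraction principle gives a solution that is analytic in $(\tau,\epsilon)$, with $\Gamma_0(\tau)=(1,\tau)$.

We call $(\tau_0,\epsilon_0)$ a *tangency* if, for all large $k$, the second coordinate $h(\tau,\epsilon)$ of $f_\epsilon^k(\Gamma_\epsilon(\tau))$ satisfies

$$h=h_\tau=0,\qquad h_{\tau\tau}\ne0,\qquad h_\epsilon\ne0\qquad\text{at }(\tau_0,\epsilon_0). \tag{13}$$

These conditions are preserved by reparametrizing $\epsilon$, by $\epsilon$-dependent reparametrizations of $\tau$, and by multiplying $h$ by a nonvanishing function.

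**Lemma IV.6.** *For every $\delta>0$ there are tangencies with arbitrarily small $\epsilon_0>0$ whose orbit contains a point with $-\delta<t<0$.*

*Proof. Step 1: arcs of the unstable manifold.* Call $(\xi_0,\eta_0)$ *reachable* if there is a function $\chi(\eta,\epsilon)$, analytic near $(\eta_0,0)$, with two properties. First, $\chi(\eta,0)=\xi_0$. Second, for small $\epsilon>0$ the graph $\xi=\chi(\eta,\epsilon)$ is the diffeomorphic image of an arc of $\Gamma_\epsilon$ under a fixed iterate of $f_\epsilon$.

The points $(1,\eta)$ with $|\eta|<1$ are reachable. The implicit function theorem, applied to (11) and (12), gives two rules.

- (A) If $(\xi,\eta)$ is reachable, $\eta\ne0$ and $\eta^2\ne-d(\xi)$, then $f_0(\xi,\eta)$ is reachable.
- (B) If $(\xi,0)$ is reachable and $d(\xi)\ne0$, then $(\frac12(\xi+1/\xi),\eta)$ is reachable for every $\eta$.

We claim that every vertical segment $\{\xi\}\times I$ contains points that are taken by steps of type (A) to $(\alpha^k\xi,0)$, with $k$ arbitrarily large. Indeed, any fixed number of steps excludes only finitely many points, so we may shrink $I$ to avoid them. When $d=1$, the second coordinate of (11) doubles the metric $|d\eta|/(1+\eta^2)$. Since $d(\alpha^k\xi)\to1$, all sufficiently late steps expand this metric by at least $3/2$. The real line has length $\pi$, so some image of $I$ must contain $0$. This proves the claim.

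*Step 2: a step with negative $t$.* By the claim and rule (B), a whole line $\xi=\xi_1$ is reachable, with $\xi_1$ so large that $d(\xi_1)<0$. On this line, at $\epsilon=0$,

$$t=\tfrac12\big(\theta+d(\xi_1)/\eta^2\big),$$

which lies in $(-\delta,0)$ on some segment. Apply the claim to that segment. We obtain a reachable point $(\xi_*,0)$ with $d_*=d(\xi_*)>0$. For small $\epsilon$, all points of its graph near $(\xi_*,0)$ have a predecessor with $-\delta<t<0$.

*Step 3: a fold.* Let $L$ be a large integer, and let $(\tau,\kappa)$ range over a small complex neighborhood of $(1,\pi/8)$. Put

$$\sqrt\epsilon=2^{-L}\frac{\kappa d_*}{2\xi_*},\qquad \Theta=\kappa(\tau+1/\tau),$$

and take the point of the graph with $\eta=\sqrt\epsilon\,\xi_*\tau$. There $\epsilon t=d_*/(2\xi_*^2(1+\tau^2))+O(\epsilon)$. In the coordinates $\xi$ and $w=-1/\eta$, its image is

$$\xi=\alpha\xi_*+\frac{d_*}{2\xi_*(1+\tau^2)}+O(\epsilon),\qquad w=2^{-L}\Theta\,(1+O(\epsilon)).$$

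For bounded $\xi$ and $w$, the map is

$$\xi'=(\alpha+O(\epsilon))\,\xi,\qquad w'=\frac{2w(1+\epsilon\xi^2w^2)}{1-(d(\xi)-2\alpha\epsilon\xi^2)w^2}.$$

Fix a large $j$. Since $w'=2w(1+O(w^2))$ for small $w$, after $L-j$ further steps we have

$$w=2^{-j}\Theta\,\big(1+O(4^{-j})+O(\epsilon)\big),\qquad \xi=O(\alpha^{L-j}).$$

As $L\to\infty$, each of the next $j$ steps tends to the doubling formula $w\mapsto2w/(1-w^2)$ of the tangent. Letting $L\to\infty$ and then $j\to\infty$, we find that after $L$ steps $w\to\tan\Theta$ uniformly. One step later, the $\eta$-coordinate converges uniformly, and hence with all derivatives, to

$$-\cot\big(2\kappa(\tau+1/\tau)\big).$$

This function satisfies (13) at $(1,\pi/8)$, with $\kappa$ in place of $\epsilon$. Under (13) the map $(h,h_\tau)$ has a nondegenerate zero. So for every large $L$, conditions (13) hold at real parameters that tend to $(1,\pi/8)$. The corresponding point on the axis is $(\hat\xi_L,0)$, where $\hat\xi_L/\alpha^L$ tends to a positive limit.

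*Step 4: the return to $P$.* Each later step multiplies $h$ by $\alpha-t$. On the axis this factor vanishes only at $\xi=(\theta+2\alpha\epsilon)^{-1/2}$, which tends to $\theta^{-1/2}>1$. The later iterates of $\hat\xi_L$ are $\coth(2^j\operatorname{artanh}\hat\xi_L)$ for $j\ge1$.

Suppose that they hit the exceptional value for all large $L$, at times $j_L$. Then $2^{j_L}\alpha^L$ has a positive limit, so $2^{j_{L+1}-j_L}\alpha\to1$. This is impossible for $1/2<\alpha<1$. Thus infinitely many $L$ give tangencies. ∎

That a dissipative homoclinic tangency creates attracting cycles is due to Gavrilov and Shilnikov [12] and to Newhouse [13]. Since $f_\epsilon$ is not invertible at $P$, we give the argument, using Shilnikov's boundary value problem.

**Lemma IV.7.** *Fix a tangency $(\tau_0,\epsilon_0)$ with $\epsilon_0$ small, and a point of its orbit. There are $\epsilon$ arbitrarily close to $\epsilon_0$ for which $f_\epsilon$ has a periodic orbit that passes arbitrarily close to this point and has both multipliers in the open unit disc.*

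*Proof.* Near $P$, write the unstable manifold as $\xi=\chi(\eta,\epsilon)$, and use $\zeta=\xi-\chi(\eta,\epsilon)$ and $\eta$ as coordinates. Both axes are invariant, so $f_\epsilon=(\zeta A_1,\eta A_2)$ with $A_1(P)=0$ and $A_2(P)=\nu$. On a small complex polydisc,

$$|A_1|\le\tfrac12,\qquad |A_2|\ge2,\qquad |\det Df_\epsilon|\le\tfrac12 .$$

Given $\zeta_0$ and $\eta_m=\tau$, the equations $\zeta_{k+1}=\zeta_kA_1(\zeta_k,\eta_k)$ and $\eta_k=\eta_{k+1}/A_2(\zeta_k,\eta_k)$, for $0\le k<m$, define a contraction on sequences in this polydisc. Their solution gives holomorphic functions

$$\zeta_m=U(\zeta_0,\tau,\epsilon),\qquad \eta_0=E(\zeta_0,\tau,\epsilon)$$

of size $O(2^{-m})$. Their derivatives are $O(2^{-m})$ by Cauchy's estimates. Differentiating $f_\epsilon^m(\zeta_0,E)=(U,\tau)$ shows that $E_\tau\ne0$ and

$$E_\tau\,Df_\epsilon^m=\begin{pmatrix}E_\tau U_\zeta-U_\tau E_\zeta&U_\tau\\-E_\zeta&1\end{pmatrix}\longrightarrow\begin{pmatrix}0&0\\0&1\end{pmatrix}. \tag{14}$$

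Let $G$ be an iterate of $f_\epsilon$ that follows the tangency orbit from a point $(0,\tau_1)$ of the polydisc, through the given point, and back into the polydisc. The second coordinate $h$ of $G(0,\tau)$ satisfies (13) at $(\tau_1,\epsilon_0)$. Every solution of

$$G(U,\tau)=(\zeta_0,E)$$

gives a periodic orbit. Since $h_\epsilon\neq0$, for large $m$ this system determines $(\zeta_0,\epsilon)$ as a continuous function of $\tau$ on a small fixed interval around $\tau_1$. As $m\to\infty$, the parameter $\epsilon$ tends to the solution $\epsilon(\tau)$ of $h=0$, whose derivative vanishes at $\tau_1$.

Let $M=DG\,Df_\epsilon^m$ be the monodromy matrix. By (14), $E_\tau\operatorname{tr}M\to h_\tau(\tau,\epsilon(\tau))$, and this limit changes sign at $\tau_1$. Hence $\operatorname{tr}M=0$ for some $\tau$ in the interval. Since $\det M=O(2^{-m})$, both multipliers then lie in the open unit disc. Shrinking the interval and increasing $m$ gives the required closeness. ∎

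**Theorem IV.8.** *Let $1/2<\alpha<1$ and $0<\delta<1$. There is a matrix $C=\operatorname{diag}(1,c,-\mu)$ with $0<c<\mu<\delta$ for which the global minimizers are attracting fixed points of (1), and (1) also has an attracting periodic orbit that is not a fixed point. In particular, the algorithm fails to converge on a nonempty open set of starting points.*

*Proof.* By Lemmas IV.6 and IV.7, some $f_\epsilon$ with $\epsilon<1$ has an attracting periodic orbit containing a point with $t=t_*\in(-\alpha\delta,0)$. This orbit is not a fixed point, since $t>0$ at every fixed point.

Put $K=-\alpha/t_*>1/\delta$ and consider $\operatorname{diag}(K,\epsilon,-1)$. The periodic orbit lies in the plane where the first coordinate vanishes, and $t$ is even in that coordinate. So the third multiplier is the product of the factors $\alpha+Kt$ along the orbit, which is zero. Hence the orbit is attracting in $\mathbb R^3$.

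Dividing the matrix by $K$ only rescales the iterates, and gives $c=\epsilon/K$ and $\mu=1/K$. The multipliers at the global minimizers are $0$, $\alpha+\beta c$ and $\alpha-\beta\mu$, all of which lie in $(-1,1)$. ∎

## V. EXAMPLES

In both examples of [1] the matrix $C$ has exactly one positive eigenvalue. Every KKT point is therefore a global minimizer, and the inadmissible points form a hyperplane. The experiments in [1] used $\alpha\le0.3$, which Theorem IV.4 does not cover.

### A. Least square fitting of ellipses

Direct fitting [2] minimizes the sum of squared algebraic residuals over the conics with discriminant $-1$. Assume, as in [1], that the scatter matrix is positive definite. After the change of variables of [1], this is Problem III.1. The form $x^TCx$ is minus the discriminant, and it has one positive and two negative eigenvalues.

Let $E_e$ be the least value of the cost over the ellipses with discriminant $-1$. Let $E_h$ be its least value over the conics with discriminant $+1$. Then $\underline c=1/E_e$ and $\bar\mu=1/E_h$. By Theorem IV.4, the algorithm finds the best ellipse from every point off a hyperplane if and only if

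$$(1-\alpha)E_e<(1+\alpha)E_h .$$

In particular, every $\alpha\in(1/2,1)$ works when $E_e\le3E_h$.

### B. State reference generation for synchronous machines

Here the constraint matrix is a nonzero symmetric tridiagonal $3\times3$ matrix with zero diagonal, divided by the reference torque. Its eigenvalues have the form $c,0,-c$, so $\bar\mu=\underline c$ and (2) always holds. Thus, for every nonzero reference torque and every $\alpha\in(1/2,1)$, the algorithm converges to a state of minimal copper losses from every point off a plane. No tuning to the machine parameters is needed.

## VI. CONCLUSIONS

For one centered quadratic constraint and $1/2<\alpha<1$, the algorithm of [1] converges from every admissible point exactly when $(1-\alpha)\bar\mu<(1+\alpha)\underline c$. It then finds a global minimizer from almost every point. Every feasible problem of this form is therefore solved by the unmodified algorithm once $\alpha$ exceeds an explicit value. The smallest positive eigenvalue cannot be replaced by the largest, even for convergence almost everywhere and even for nearly semidefinite matrices.

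The Lyapunov argument given here does not provide an iteration bound. Such a bound remains open, as do exact thresholds for quadrics that are not centered at the origin and for several quadratic constraints.
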